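\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{An Elementary Proof Of Spectral Neural Network Approximation For The Heat Equation Using Exponential Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zelig and Dekel that a $\tanh$ network with $O(\epsilon^{-3/r})$ weights solves the heat equation on the interval to accuracy $\epsilon$, for all initial conditions in a Sobolev ball of order $r$. We approximate the solution by one sum of real exponentials and replace each exponential by one neuron. The proof uses only Parseval's identity, Taylor's formula for the sine and two elementary limits. It also gives more: a single hidden layer suffices, only $O(\epsilon^{-2/r})$ of the weights are nonzero, and the estimate holds for all $t\ge0$. The same steps produce a network with the original block architecture and $O(\epsilon^{-2/r})$ weights in total.
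\end{abstract}

\section{Introduction}

Neural networks are now a common tool for the numerical solution of time dependent differential equations. A Physics Informed Neural Network (PINN) \cite{RPK} usually represents a single solution, while in operator learning \cite{Lu} the initial condition is part of the input. In both settings one would like to know how many weights a prescribed accuracy requires.

Zelig and Dekel \cite{ZD} proposed PINNs whose blocks imitate the stages of a spectral method. Their main theoretical result \cite[Theorem 5]{ZD} concerns the heat equation over $[0,1]$. It provides a $\tanh$ network with
\begin{equation}
O\bigl(\epsilon^{-3/r}+\epsilon^{-1/r}\log^{2}(\epsilon^{-(1+1/r)})\bigr)\label{ZD-bound}
\end{equation}
weights, which receives the leading sine coefficients of any initial condition with $\|f^{(r)}\|_{2}\le1$ and approximates the solution within $\epsilon$ in $L_{2}$, for every $t\in[0,1]$. Their proof rests on a theorem about geometric rates of network approximation for functions analytic in a poly-ellipse (see \cite{Mh}). That theorem is applied three times, to build subnetworks for products, exponentials and sines. The subnetworks are assembled into two blocks, and the errors and sizes are followed through the compositions.

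We know of no other published proof. One can shorten this one by importing better subnetworks, namely the polynomial and multiplication networks of De Ryck, Lanthaler and Mishra \cite[Section 3]{DLM} and the exponential network of Opschoor, Schwab and Xenophontos \cite[Lemma 7.2]{OSX}. That route still composes three kinds of subnetworks, and it depends on high order finite differences of $\tanh$ and on the nonvanishing of its derivatives. In this paper we do without subnetworks:
\begin{itemize}
\item[(i)] We express each factor of a term $c_{k}e^{-\lambda_{k}t}\sin(2\pi kx)$ approximately through real exponentials. Multiplying exponentials amounts to adding exponents, which the affine map of a layer does exactly. So no multiplication network is needed. Neither are complex analysis, derivatives of $\tanh$, or any quoted result on network approximation.
\item[(ii)] The resulting network has one hidden layer and satisfies \eqref{ZD-bound} even when all the zero entries of its matrices are counted. The two block theorems of \cite{ZD} play no part in the proof, but they follow by the same method with better bounds.
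\end{itemize}
The individual ingredients are known. The approximation of the exponential by one $\tanh$ neuron is in \cite[Section 7.1]{OSX}. Obtaining polynomials from difference quotients with respect to an inner weight is a standard device \cite{LLPS,Mh,Pi}. The closure of exponential sums under products underlies a classical density proof for ridge functions \cite{DS}, and products of polynomials and exponentials appear in the description of limits of shallow $\tanh$ networks in \cite{BGMP}. Our contribution is to apply these ideas to the coefficients, the location and the time together, so that the size estimate becomes a count of the terms in one sum.

Section 2 fixes the notation, and Section 3 establishes the three elementary facts that we use. Section 4 states the main theorem and then its version for the block architecture. Section 5 contains concluding remarks. The theorems are proved in the appendix.

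\section{Preliminaries}

\subsection{Networks and their weights}

A Multi Layer Perceptron (MLP) with $\tanh$ activation is a composition of hidden layers $v\mapsto\tanh(Mv+b)$, with $\tanh$ applied to each coordinate, followed by an affine output layer. Its weights are all the entries of its matrices and bias vectors. We count zero entries too, unless we say otherwise. Thus a network with $d$ inputs, one hidden layer of $N$ neurons and one output,
\[
v\mapsto a_{0}+\sum_{l=1}^{N}a_{l}\tanh(w_{l}\cdot v+b_{l}),
\]
has $(d+2)N+1$ weights. As in \cite{ZD}, the magnitudes of the weights are not restricted.

\subsection{The spectral solution of the heat equation}

Fix $\alpha>0$ and consider $u_{t}=\alpha u_{xx}$ on $[0,1]$, with zero boundary values and the initial condition $f(x)=\sum_{k=1}^{\infty}c_{k}\sin(2\pi kx)$. With $\lambda_{k}:=4\pi^{2}k^{2}\alpha$, the solution and its truncation are
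\[
u(f,x,t)=\sum_{k=1}^{\infty}c_{k}e^{-\lambda_{k}t}\sin(2\pi kx),\qquad u_{K}(\vec{c},x,t):=\sum_{k=1}^{K}c_{k}e^{-\lambda_{k}t}\sin(2\pi kx),
\]
where $\vec{c}=(c_{1},\dots,c_{K})$. We write $\|\cdot\|_{2}$ for the norm of $L_{2}[0,1]$.

\section{The construction of networks from exponential sums}

We turn $u_{K}$ into a network by 3 substitutions.
\begin{enumerate}
\item \textbf{From sines to polynomials -} Let $P_{n}$ be the Taylor polynomial of $\sin$ at $0$ consisting of the terms of degree less than $n$. Let $n\ge36K$. The Lagrange remainder, together with $n!\ge(n/e)^{n}$ and $2\pi e<18$, gives
\begin{equation}
|\sin(2\pi kx)-P_{n}(2\pi kx)|\le\frac{(2\pi K)^{n}}{n!}\le\left(\frac{2\pi eK}{n}\right)^{n}\le2^{-n}\label{taylor}
\end{equation}
for $1\le k\le K$ and $x\in[0,1]$.
\item \textbf{From variables to exponentials -} Uniformly for $y$ in any bounded set,
\begin{equation}
q_{h}(y):=\frac{e^{hy}-1}{h}\longrightarrow y\qquad\text{as }h\to0^{+}.\label{q-limit}
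\end{equation}
Observe that a polynomial of degree less than $n$ in $q_{h}(y)$ is a linear combination of the $n$ functions $e^{jhy}$, $0\le j<n$.
\item \textbf{From exponentials to neurons -} Since $1+\tanh(s/2)=2e^{s}/(1+e^{s})$, for $\delta>0$ and $z\in\mathbb{R}$ we have
\begin{equation}
E_{\delta}(z):=\frac{1}{2\delta}\left(1+\tanh\frac{z+\log\delta}{2}\right)=\frac{e^{z}}{1+\delta e^{z}},\qquad\text{so}\qquad|e^{z}-E_{\delta}(z)|\le\delta e^{2z}.\label{neuron}
\end{equation}
When $z$ is an affine function of the inputs, $E_{\delta}(z)$ is a network with one neuron.
\end{enumerate}
Decreasing $h$ or $\delta$ improves the accuracy without adding terms. Therefore the size of the network is determined by $K$ and $n$ alone.

\section{Approximation of the heat equation over $\Omega=[0,1]$}

\subsection{Theory for a single hidden layer}

We begin with the class of initial conditions.
\begin{defn}
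For $r\in\mathbb{N}$, the periodic Sobolev space $W_{2}^{r}([0,1])$ consists of the functions $f$ such that $f^{(j)}$ is absolutely continuous with $f^{(j)}(0)=f^{(j)}(1)$ for $0\le j<r$, and $f^{(r)}\in L_{2}[0,1]$.
\end{defn}

In \cite{ZD} the Sobolev space is defined as the completion of the compactly supported $C^{r}$ functions, and the proof there works with periodic Fourier series. The space above contains the completion of $C_{0}^{r}((0,1))$. Some condition at the endpoints is necessary: every multiple of $1/2-x$ has a sine expansion and a vanishing second derivative, whereas a $\tanh$ network is bounded.

The following result contains \cite[Theorem 5]{ZD}. Its proof, in the appendix, uses only Parseval's identity and \eqref{taylor}--\eqref{neuron}.
\begin{thm}
\label{thm:main} Let $r\in\mathbb{N}$, $0<\epsilon<1$ and $K=\lceil\epsilon^{-1/r}\rceil$. There is a $\tanh$ MLP $\tilde{u}(\vec{c},x,t)$, with one hidden layer of $72rK^{2}$ neurons, such that every $f=\sum_{k=1}^{\infty}c_{k}\sin(2\pi kx)$ in $W_{2}^{r}([0,1])$ with $\|f^{(r)}\|_{2}\le1$ satisfies
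\begin{equation}
\|u(f,\cdot,t)-\tilde{u}(\vec{c},\cdot,t)\|_{2}\le\epsilon,\qquad\forall t\ge0.\label{main-est}
\end{equation}
The network has $O(\epsilon^{-3/r})$ weights, of which $O(\epsilon^{-2/r})$ are nonzero. The constants depend only on $r$.
\end{thm}

If more than $\lceil\epsilon^{-1/r}\rceil$ coefficients are supplied, the additional ones are left unused.

\subsection{Theory for the spectral block architecture}

The statement of \cite[Theorem 5]{ZD} asks only for an MLP, but the network built there is a composition of two blocks. We now show that this form can be kept as well. The blocks approximate the following maps.
\begin{enumerate}
\item \textbf{Time stepping block -} $\mathcal{D}(t,\vec{c}):=(e^{-\lambda_{1}t}c_{1},\dots,e^{-\lambda_{K}t}c_{K})$.
\item \textbf{Reconstruction block -} $\mathcal{R}(\vec{a},x):=\sum_{k=1}^{K}a_{k}\sin(2\pi kx)$.
\end{enumerate}
For accuracy $\epsilon$, Theorems 2 and 3 of \cite{ZD} use $O(K^{3}+K\log^{2}(\epsilon^{-1}))$ and $O(K^{2}+K\log^{2}(K\epsilon^{-1}))$ weights, respectively. The substitutions of Section 3 give smaller blocks.
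\begin{thm}
\label{thm:blocks} Let $K\ge1$, $A\ge1$ and $0<\epsilon<1$. There are $\tanh$ MLPs $\tilde{\mathcal{D}}$ and $\tilde{\mathcal{R}}$, each with one hidden layer, with the following properties.
\begin{itemize}
\item[(i)] $\tilde{\mathcal{D}}$ has $2K$ neurons, hence $O(K^{2})$ weights, and
\[
\|\tilde{\mathcal{D}}(t,\vec{c})-\mathcal{D}(t,\vec{c})\|_{\infty}\le\epsilon,\qquad\vec{c}\in[-1,1]^{K},\ t\ge0.
\]
\item[(ii)] $\tilde{\mathcal{R}}$ has $2n$ neurons, where $n=36K+\lceil\log_{2}(A/\epsilon)\rceil$, hence $O(K^{2}+K\log(A/\epsilon))$ weights, and
\[
|\tilde{\mathcal{R}}(\vec{a},x)-\mathcal{R}(\vec{a},x)|\le\epsilon,\qquad\vec{a}\in[-A,A]^{K},\ x\in[0,1].
\]
\end{itemize}
\end{thm}

Composing the blocks lowers the exponent in \eqref{ZD-bound}, with zero entries included in the count.
\begin{thm}
\label{thm:composed} In the setting of Theorem \ref{thm:main}, the estimate \eqref{main-est} is also attained by a network $\tilde{\mathcal{R}}(\tilde{\mathcal{D}}(t,\vec{c}),x)$ with $O(\epsilon^{-2/r})$ weights, where the constant depends only on $r$.
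\end{thm}

\section{Conclusions and future work}

The approximation theorem for the spectral PINN follows from writing the truncated solution approximately as a sum of $O(K^{2})$ real exponentials and spending one neuron on each. Like the original theorem, this is a statement about existence. The output weights are large, since they contain negative powers of $h$ and $\delta$, and we do not claim that training finds them. It would be interesting to know how small the network can be when the weights are required to stay bounded.

\appendix

\section{Appendix}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $n:=36rK$ and $Q:=[-1,1]^{K}\times[0,1]\times[0,\infty)$. We pass from $u$ to $\tilde{u}$ in four steps, each with error at most $\epsilon/4$.

\emph{Truncation.} Integration by parts and Parseval's identity give $\sum_{k}(2\pi k)^{2r}c_{k}^{2}=2\|f^{(r)}\|_{2}^{2}\le2$. Hence $\vec{c}\in[-1,1]^{K}$ and, since $K^{-r}\le\epsilon$, for all $t\ge0$
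\begin{equation}
\|u(f,\cdot,t)-u_{K}(\vec{c},\cdot,t)\|_{2}\le\Bigl(\frac{1}{2}\sum_{k>K}c_{k}^{2}\Bigr)^{1/2}\le(2\pi K)^{-r}\le\frac{\epsilon}{4}.\label{tail}
\end{equation}
The remaining steps concern functions of $(\vec{c},x,t)\in Q$ and do not depend on $f$.

\emph{Polynomials.} Let
\[
v:=\sum_{k=1}^{K}c_{k}\,e^{-\lambda_{k}t}\,P_{n}(2\pi kx).
\]
By \eqref{taylor} and $2^{K}\ge2K$, on $Q$ we have $|u_{K}-v|\le K2^{-n}\le K(2K)^{-36r}\le K^{-r}/4\le\epsilon/4$.

\emph{Exponentials.} Replace $c_{k}$ by $q_{h}(c_{k})$ and $x$ by $q_{h}(x)$, and multiply out:
\begin{equation}
v_{h}:=\sum_{k=1}^{K}q_{h}(c_{k})\,e^{-\lambda_{k}t}\,P_{n}\bigl(2\pi k\,q_{h}(x)\bigr)=\sum_{k=1}^{K}\sum_{m=0}^{1}\sum_{j=0}^{n-1}\beta_{kmj}\exp(mhc_{k}+jhx-\lambda_{k}t).\label{exp-sum}
\end{equation}
Here the real numbers $\beta_{kmj}$ do not depend on $(\vec{c},x,t)$. By \eqref{q-limit} and $0<e^{-\lambda_{k}t}\le1$, we have $v_{h}\to v$ uniformly on $Q$. Fix $h>0$ with $|v-v_{h}|\le\epsilon/4$ on $Q$.

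\emph{Neurons.} Replace $\exp$ by $E_{\delta}$ in \eqref{exp-sum}:
\[
\tilde{u}(\vec{c},x,t):=\sum_{k=1}^{K}\sum_{m=0}^{1}\sum_{j=0}^{n-1}\beta_{kmj}\,E_{\delta}(mhc_{k}+jhx-\lambda_{k}t).
\]
All the exponents are at most $nh$ on $Q$, so \eqref{neuron} gives $|v_{h}-\tilde{u}|\le\delta e^{2nh}\sum|\beta_{kmj}|$ there. Fix $\delta>0$ for which this is at most $\epsilon/4$.

The $L_{2}[0,1]$ norm is at most the uniform norm, so adding the four errors proves \eqref{main-est}. By \eqref{neuron}, $\tilde{u}$ is a $\tanh$ network with $K+2$ inputs and one hidden layer of $N=2Kn=72rK^{2}$ neurons. It has $(K+4)N+1$ weights. Each neuron reads at most three inputs, so at most $5N+1$ weights are nonzero. Since $K\le2\epsilon^{-1/r}$, these counts are $O(\epsilon^{-3/r})$ and $O(\epsilon^{-2/r})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
(i) Fix $h>0$ such that $|q_{h}(y)-y|\le\epsilon/2$ on $[-1,1]$, and let the $k$-th output of $\tilde{\mathcal{D}}$ be
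\[
h^{-1}\bigl(E_{\delta}(hc_{k}-\lambda_{k}t)-E_{\delta}(-\lambda_{k}t)\bigr).
\]
By \eqref{neuron}, it differs from $q_{h}(c_{k})e^{-\lambda_{k}t}$ by at most $2\delta e^{2h}/h$, which is at most $\epsilon/2$ for small $\delta$.

(ii) All errors below are uniform on $[-A,A]^{K}\times[0,1]$. By \eqref{taylor}, replacing $\sin$ by $P_{n}$ changes $\mathcal{R}$ by at most $AK2^{-n}\le K2^{-36K}\epsilon\le\epsilon/4$. For a small fixed $h$, replacing $x$ by $q_{h}(x)$ costs at most another $\epsilon/4$ and produces
\[
\sum_{k=1}^{K}a_{k}P_{n}\bigl(2\pi k\,q_{h}(x)\bigr)=\sum_{j=0}^{n-1}\ell_{j}(\vec{a})\,e^{jhx},
\]
where the $\ell_{j}$ are linear forms. These are bounded on $[-A,A]^{K}$. So by \eqref{q-limit}, for a small fixed $\eta>0$ the last sum is within $\epsilon/4$ of
\[
\sum_{j=0}^{n-1}q_{\eta}(\ell_{j}(\vec{a}))\,e^{jhx}=\frac{1}{\eta}\sum_{j=0}^{n-1}\bigl(e^{\eta\ell_{j}(\vec{a})+jhx}-e^{jhx}\bigr).
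\]
The $2n$ exponents are affine in $(\vec{a},x)$ and bounded. By \eqref{neuron}, replacing $\exp$ by $E_{\delta}$ with small $\delta$ costs at most $\epsilon/4$ more, and this defines $\tilde{\mathcal{R}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:composed}]
Take $\tilde{\mathcal{R}}$ from Theorem \ref{thm:blocks} with $A=1$ and accuracy $\epsilon/2$. Being a $\tanh$ network, it is Lipschitz on all of $\mathbb{R}^{K+1}$ in the maximum norm, with some constant $L\ge1$. Then take $\tilde{\mathcal{D}}$ with accuracy $\epsilon/(4L)$, a choice which does not affect its size. Since $\mathcal{D}(t,\vec{c})\in[-1,1]^{K}$ and $u_{K}=\mathcal{R}(\mathcal{D},x)$,
\[
|u_{K}-\tilde{\mathcal{R}}(\tilde{\mathcal{D}},x)|\le|\mathcal{R}(\mathcal{D},x)-\tilde{\mathcal{R}}(\mathcal{D},x)|+L\|\mathcal{D}-\tilde{\mathcal{D}}\|_{\infty}\le\frac{3\epsilon}{4}.
\]
Together with \eqref{tail}, this gives \eqref{main-est}. As $\log(1/\epsilon)\le r\log K\le rK$, the two blocks have $O(rK^{2})=O(\epsilon^{-2/r})$ weights.
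\end{proof}

\end{document}
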